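# Tight Worst-Case Guarantees for Hogwild Double Greedy

Claude

*Autonomous unpublished manuscript*

## Abstract

Hogwild double greedy maximizes a non-negative submodular function using threads that never wait for one another. Its known guarantee has an additive error, which can exceed the optimum. We ask what fraction of the optimum survives on $P$ threads when the element order and the delays are adversarial. The answer is $\Theta(P^{-3/2})$. If reads are atomic and the scheduler cannot see unwritten decisions, it is $(8+o(1))P^{-3/2}$. We then show that clipping the acceptance probability to $[1/3,2/3]$ whenever both marginals are positive preserves the additive guarantee, and also guarantees $1/9$ of the optimum on any number of threads. Among rules that use only the two marginals and an independent coin, $1/9$ is optimal subject to a serial ratio of $1/2$.

## 1 Introduction

The randomized double greedy algorithm [1] finds a set of expected value at least $F^*/2$, where $F^*$ is the maximum of a non-negative submodular function $F$. Pan et al. [2] proposed running it in *hogwild* fashion: each thread decides its elements using whatever earlier decisions it happens to see. They proved that the output $X$ satisfies

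$$E[F(X)]\ \ge\ \tfrac12F^*-\tfrac14\sum_i E[\rho_i], \tag{1}$$

where $\rho_i$ is the error in the marginals read for the $i$th element. This bound is useful when conflicts are rare, but its right side can be non-positive with only three threads. It leaves open whether a fixed number of threads guarantees any fraction of $F^*$, and whether a different decision rule would be safer.

Our contributions are as follows.

1. We show that the worst-case ratio of hogwild on $P$ threads lies between $8/(\sqrt P+2)^3$ and $8/P^{3/2}$, when reads are atomic and the scheduler sees only written decisions. No bound on delay or curvature is needed.
2. With inconsistent reads and a scheduler that sees every coin as it is drawn, we prove a ratio of at least $1/(38P^{3/2})$. The exponent is therefore $3/2$ in both models.
3. We give a clipped rule, with the same queries and no coordination, that satisfies both (1) and $E[F(X)]\ge F^*/9$ for every $P$.
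4. We determine the trade-off for all rules that depend only on the two marginals and an independent coin. If the serial ratio must be at least $c\in[1/3,1/2]$, the best ratio that holds for all $P$ is exactly $\big(\frac{1-c}{1+c}\big)^2$.

The main difficulty is that a stale decision can lower the objective, which breaks the usual charging argument. We pay for these decreases by comparing the output with a set chosen to be as bad as possible, whose value is still non-negative. The same idea gives a tight bound for submodular functions under Santha–Vazirani sources (Theorem 5.5).

## 2 Submodular maximization

Throughout, $F:2^V\to\mathbb R_{\ge0}$ is submodular and $|V|=n$. Thus $F(e\mid S)=F(S\cup e)-F(S\setminus e)$ is non-increasing in $S$. We write $x^+=\max(x,0)$ and $x^-=\max(-x,0)$.

Double greedy starts with $A^0=\emptyset$ and $B^0=V$. Step $i$ either *accepts* a new element $e_i$, adding it to $A$, or *rejects* it, removing it from $B$. The output is $X=A^n=B^n$. The true marginals at step $i$ are

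$$a_i=F(e_i\mid A^{i-1}),\qquad b_i=-F(e_i\mid B^{i-1}).$$

Since $A^{i-1}\subseteq B^{i-1}$, we have $a_i+b_i\ge0$.

Each element $e$ has an independent coin $u_e\sim\mathrm{Unif}(0,1)$. In a *coin process*, the element $e_i$ and a probability $p_i$ are chosen as functions of $u_{e_1},\dots,u_{e_{i-1}}$, and $e_i$ is accepted if and only if $u_{e_i}<p_i$. Any further independent randomness can be fixed in advance. We write $q_i=1-p_i$ and $K=E[F(X)]$.

## 3 Models for parallel execution

We use two models. Neither bounds the delays.

### 3.1 General schedules

Before step $i$, a scheduler that knows all earlier coins chooses $e_i$, one of $P$ threads, and a *view*

$$\hat A_i\subseteq A^{i-1},\qquad \hat B_i\supseteq B^{i-1}.$$

The view must reflect the chosen thread's own earlier decisions, and is otherwise arbitrary. This model includes the executions of [2], with elements ordered by the times at which their coins are drawn. The thread computes

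$$\alpha_i=F(e_i\mid\hat A_i)\ge a_i,\qquad \beta_i=-F(e_i\mid\hat B_i)\ge b_i.$$

These are the quantities $\Delta_+^{\max}$ and $\Delta_-^{\max}$ of [2]. The error in (1) is $\rho_i=\max(\alpha_i-a_i,\beta_i-b_i)$.

### 3.2 Snapshot schedules

Here a thread processes an element in two atomic events. It first reads the entire shared state, and later writes its decision. The scheduler assigns elements and interleaves events as a function of the past events and written decisions. It cannot see the coins.

Ordering the elements by their writes turns a snapshot schedule into a general schedule. A special case is a *lock-step* schedule, which consists of rounds in which all reads precede all writes.

## 4 Hogwild with a decision rule

A *rule* is a function $\varphi(\alpha,\beta)\in[0,1]$.

> **Algorithm 1: Coordination-free double greedy with rule $\varphi$**
>
> Initialize the shared sets $\hat A=\emptyset$ and $\hat B=V$. Each thread repeats the following while elements remain.
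>
> 1. Take an unprocessed element $e$.
> 2. Compute $\alpha=F(e\mid\hat A)$ and $\beta=-F(e\mid\hat B)$.
> 3. If $u_e<\varphi(\alpha,\beta)$, add $e$ to $\hat A$. Otherwise remove $e$ from $\hat B$.

We consider two rules. Both accept if $\beta\le0$ and reject if $\alpha\le0<\beta$. When $\alpha,\beta>0$,

- *hogwild* [2] accepts with probability $\alpha/(\alpha+\beta)$;
- *$\delta$-clipped hogwild* uses the point of $[\delta,1-\delta]$ closest to $\alpha/(\alpha+\beta)$.

Define the *regret* $r_i$ to be $b_i$ if $e_i$ is accepted and $a_i$ if it is rejected. The next lemma is the hybrid argument of [1], applied to an arbitrary set.

**Lemma 4.1.** *In every run, and for every $T\subseteq V$,*

$$F(T)\le F(X)+\sum_{i:\,e_i\in X\triangle T}r_i.$$

*Proof.* Let $T^i=(T\cup A^i)\cap B^i$. Then $T^0=T$, $T^n=X$ and $A^i\subseteq T^i\subseteq B^i$. If $e_i\in X\setminus T$, then $F(T^{i-1})-F(T^i)=-F(e_i\mid T^{i-1})\le b_i$. If $e_i\in T\setminus X$, this difference is $F(e_i\mid T^{i-1})\le a_i$. Otherwise it is zero. Sum over $i$. □

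For a coin process, define

$$\ell_i=\max(q_ia_i,\,p_ib_i),\qquad g_i=p_ia_i+q_ib_i,\qquad h_i=q_ia_i^-+p_ib_i^-.$$

The serial analysis compares the loss $\ell_i$ with the gain $g_i$. We also use $h_i$, the expected negative part of the regret.

**Lemma 4.2.** *Let $\lambda,\mu\ge0$ be constants. If a coin process satisfies $\ell_i\le\lambda g_i+\mu h_i+\xi_i$ at every step, for some random variables $\xi_i$, then*

$$F^*\le(1+2\lambda+\mu)K+\sum_iE[\xi_i].$$

*Proof.* It suffices to show that

$$\sum_iE[g_i]\le2K,\qquad \sum_iE[\ell_i]\ge F^*-K,\qquad \sum_iE[h_i]\le K.$$

First, $g_i$ is the conditional expected increase of $F(A)+F(B)$ at step $i$. The total increase is $2F(X)-F(\emptyset)-F(V)\le 2F(X)$.

Second, apply Lemma 4.1 to a fixed optimal set $T$. The conditional expected contribution of step $i$ is $q_ia_i$ if $e_i\in T$, and $p_ib_i$ otherwise.

Third, apply Lemma 4.1 to $T=X\triangle\{e_i:r_i<0\}$. Since $F(T)\ge0$, we get $\sum_ir_i^-\le F(X)$ in every run. The conditional expectation of $r_i^-$ is $h_i$. □

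## 5 Analysis of algorithms

### 5.1 Approximation of hogwild

For hogwild, put $d_i=\alpha_i^++\beta_i^+$. Then $\alpha_i^+=p_id_i$ and $\beta_i^+=q_id_i$. The gain that the thread expects from its own view is

$$s_i=p_i\alpha_i+q_i\beta_i=(p_i^2+q_i^2)d_i.$$

**Lemma 5.1.** *Suppose that $\lambda,\mu\ge0$ and $\nu>0$ satisfy*

$$4\nu(\lambda+\nu)\ge1,\qquad 4\nu(\lambda+\mu+\nu)\ge(1+\lambda)^2.$$

*Then every hogwild step satisfies $\ell_i\le\lambda g_i+\mu h_i+\nu s_i$.*

*Proof.* We drop the index $i$. The hypotheses imply that the quadratic forms

$$Q_1=(\lambda+\nu)p^2-pq+\nu q^2,\qquad Q_2=(\lambda+\mu+\nu)p^2-(1+\lambda)pq+\nu q^2$$

are non-negative. The claim is immediate if $a=b=0$. Otherwise at least one of $a,b$ is positive, and by symmetry we may assume that $a>0$ and $\ell=qa$.

Let $w=b^-$, so that $0\le w\le a$. We have $g\ge pa-qw$, $h=pw$ and $pd=\alpha\ge a>0$. Hence $p>0$ and

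$$\begin{aligned}
p(\lambda g+\mu h+\nu s-\ell)&\ge\lambda p^2a-\lambda pqw+\mu p^2w+\nu(p^2+q^2)a-pqa\\
&=(a-w)Q_1+wQ_2\ \ge\ 0. \qquad\square
\end{aligned}$$

It remains to pay for the terms $s_i$. Under a snapshot schedule, we can order the elements so that any one chosen thread has no stale reads. That thread's gains then pay for the others.

**Theorem 5.2.** *For every non-negative submodular $F$ and every snapshot schedule on $P$ threads, hogwild satisfies*

$$E[F(X)]\ge\frac{8}{(\sqrt P+2)^3}\,F^*.$$

*Proof.* Let $D_k$ be the expected sum of $s_i$ over the elements of thread $k$. This quantity does not depend on how the elements are ordered for the analysis. Fix a thread $j$ that maximizes $D_j$.

Give each element of thread $j$ the time of its read, and every other element the time of its write. Order the elements by these times. Every decision written before the time of an element $e$ belongs to an element that precedes $e$. So the view of $e$ contains only preceding decisions. Moreover, the execution up to that time is determined by the preceding coins, and in particular so are $e$ and its view.

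This order therefore defines a general schedule with the same views and output. If $e$ belongs to thread $j$, the elements preceding it are exactly those written before its read. Thus $\alpha_i=a_i$ and $\beta_i=b_i$ on thread $j$.

Let $t=\sqrt P$, and set

$$\nu=\frac1{2t},\qquad \lambda=\frac12+(P-1)\nu,\qquad \mu=\frac{(1+\lambda)^2}{4\nu}-\lambda-\nu.$$

Then $\lambda+\nu=(1+t)/2$, so $4\nu(\lambda+\nu)\ge1$ and $\mu\ge 9t/8-t>0$. We apply Lemma 5.1 to the steps outside thread $j$. On thread $j$ we have $g_i=s_i$, and so

$$\ell_i\le p_iq_id_i\le s_i/2=\lambda g_i-(P-1)\nu s_i.$$

The error terms in Lemma 4.2 have total expectation $\nu\sum_{k\ne j}D_k-(P-1)\nu D_j\le0$. Therefore

$$F^*\le(1+2\lambda+\mu)K=\frac{t^3+6t^2+11t+6-7/t}{8}\,K\le\frac{(t+2)^3}{8}\,K.\qquad\square$$

A general schedule need not admit such a reordering, but the exponent is the same.

**Theorem 5.3.** *For every non-negative submodular $F$ and every general schedule on $P$ threads, hogwild satisfies $E[F(X)]\ge F^*/(38P^{3/2})$.*

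The proof is in Appendix A. The following instance matches Theorem 5.2, including its leading constant.

**Theorem 5.4.** *For every $P\ge2$, there are a non-negative submodular function on $3P$ elements with $F^*>0$, and a fixed lock-step schedule on $P$ threads, for which hogwild has $E[F(X)]\le8P^{-3/2}F^*$.*

*Proof.* Partition $V$ into blocks $O,W,Z$ of size $P$. Let $x,y,z$ be the respective fractions of these blocks that lie in $S$. With $\gamma=P^{-1/2}$, define

$$F(S)=(1-y)\big(x+\gamma\mathbf 1[y>0]\big)+\gamma z\big(\mathbf 1[x<1]+\mathbf 1[z<1]\big).$$

This is a non-negative combination of functions of the following two forms, where $e\notin H$:

$$\begin{aligned}
\mathbf 1[S\cap H\ne\emptyset,\ e\notin S]&=\min(|S\cap(H\cup e)|,1)-\mathbf 1[e\in S],\\
\mathbf 1[H\not\subseteq S,\ e\in S]&=\min(|S\cap(H\cup e)|,|H|)-|S\cap H|.
\end{aligned}$$

Each is a concave function of a cardinality minus a modular function. So $F$ is non-negative and submodular, and $F^*\ge F(O)=1$.

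Process $O$, $Z$ and $W$, in that order, in three rounds. From now on $x,y,z$ refer to the output.

*Round 1.* Every element of $O$ reads $\alpha=\gamma^2$ and $\beta=\gamma$. It is accepted independently with probability $p=\gamma/(1+\gamma)$. Hence $E[x]\le\gamma$ and

$$E[x^2]=p^2+p(1-p)\gamma^2=\frac{\gamma^2}{1+\gamma}\le\gamma^2.$$

It follows that $E[(x+\gamma)^2]\le4\gamma^2$.

*Round 2.* Every element of $Z$ reads $\alpha=\gamma(1+\mathbf 1[x<1])/P$ and $\beta=\gamma-\alpha\ge0$. Hence $E[z]\le2\gamma^2$.

*Round 3.* Every element of $W$ reads $\beta=(x+\gamma)/P$ and $\alpha=\gamma-\beta$. It is rejected with probability at most $\beta/\gamma=\gamma(x+\gamma)$.

Together these give

$$E[F(X)]\le E[(1-y)(x+\gamma)]+2\gamma E[z]\le\gamma E[(x+\gamma)^2]+4\gamma^3\le8\gamma^3.\qquad\square$$

The instance is a weighted version of the separable sums considered in [2].

These results also cover bounded delays. If every view misses at most the last $\tau$ decisions, we may relabel the thread of step $i$ as $i\bmod(\tau+1)$. The schedule in Theorem 5.4 has delay $P-1$. So the worst-case ratio with $P$ threads and delay at most $\tau$ is $\Theta(\min(P,\tau+1)^{-3/2})$.

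**Example: max graph cut.** For undirected cuts with non-negative weights, hogwild has ratio at least $\sqrt2-1$ under every general schedule.

Consider a non-isolated vertex and scale its weighted degree to 1. Let $m$ and $r$ be its weights to previously accepted and previously rejected vertices. It cuts expected weight $pr+qm$ of these edges, which is half of their weight if $m=r$.

By symmetry, suppose that $r<m$. Then $\alpha\le1$ and $\beta\ge1-2r>0$, so $q\ge q_0=(1-2r)/(2-2r)$. Put $v=1-r\ge m$. Since $q_0\le1/2$,

$$\frac{pr+qm}{r+m}\ge\frac{(1-q_0)r+q_0m}{r+m}\ge(1-q_0)r+q_0v=v+\frac1{2v}-1\ge\sqrt2-1.$$

Summing over the vertices counts each edge once.

**Example: set cover.** Let $F(S)=\min(1,|S|)-|S|/P$ on $P\ge2$ elements, processed in one lock-step round. Each element is accepted with probability $1-1/P$. Thus $K\le1/P$, while $F^*=1-1/P$. Also $\sum_iE[\rho_i]\ge(P-1)F^*$, so (1) is vacuous for $P\ge3$.

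### 5.2 Approximation of clipped hogwild

Theorem 5.4 uses stale reads to make threads nearly certain of wrong decisions. Clipping prevents this. We first show that bounding the probabilities is enough, even if they are chosen adversarially.

**Theorem 5.5.** *Let $F$ be non-negative and submodular, and let $0<\delta\le1/2$. Suppose that every step of a coin process satisfies one of the following:*

1. *$p_i\in[\delta,1-\delta]$;*
2. *$p_i=1$ and $b_i\le0$;*
3. *$p_i=0$ and $a_i\le0$.*

*Then $E[F(X)]\ge\delta^2F^*$.*

*Proof.* Let $L=(1-\delta)/\delta$. In the first case $p\le Lq$ and $q\le Lp$, so

$$\ell\le qa^++pb^+\le L(pa^++qb^+)=Lg+L(pa^-+qb^-)\le Lg+L^2h.$$

In the other two cases $\ell=0$ and $g\ge0$, so the same inequality holds. Lemma 4.2 gives $F^*\le(1+L)^2K=K/\delta^2$. □

With only steps of the first kind, the theorem covers every Santha–Vazirani source [4]. The constant is tight: take the cut function of a single arc, accept its tail with probability $\delta$, and accept its head with probability $1-\delta$.

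**Theorem 5.6.** *Let $1/3\le\delta\le1/2$. For every non-negative submodular $F$ and every general schedule, on any number of threads, $\delta$-clipped hogwild satisfies*

$$E[F(X)]\ \ge\ \max\Big\{\delta^2F^*,\ \ \frac{1-\delta}{1+\delta}F^*-\frac{\delta}{1+\delta}\sum_iE[\rho_i]\Big\}.$$

*In particular, $\delta=1/3$ gives both (1) and $E[F(X)]\ge F^*/9$.*

*Proof.* Since $a_i\le\alpha_i$ and $b_i\le\beta_i$, Theorem 5.5 gives the first bound.

For the second, let $\theta=\delta/(1-\delta)\ge1/2$. We claim that $\max(q\alpha,p\beta)\le\theta(p\alpha+q\beta)$ at every step. There are three cases.

- If $\alpha\le0$ or $\beta\le0$, the left side is zero. The right side is non-negative because $\alpha+\beta\ge0$.
- If both are positive and no clipping occurs, the claim follows from $2\alpha\beta\le\alpha^2+\beta^2$.
- If $p=1-\delta<\alpha/(\alpha+\beta)$, then $p\beta\le q\alpha=\theta p\alpha$. Clipping at $\delta$ is symmetric.

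Hence $\ell_i\le\theta(g_i+\rho_i)$. Lemma 4.2 gives $F^*\le(1+2\theta)K+\theta\sum_iE[\rho_i]$, which rearranges to the second bound. □

### 5.3 Optimality of clipping

For a rule $\varphi$, let $\mathrm{ser}(\varphi)$ be the infimum of $E[F(X)]/F^*$ over nonzero non-negative submodular functions and fixed orders on one thread. Let $\mathrm{async}(\varphi)$ be the infimum over the same functions, all $P$, and all general schedules.

**Theorem 5.7.** *Every rule $\varphi(\alpha,\beta)$ satisfies*

$$\mathrm{async}(\varphi)\le\min\Big\{\frac14,\ \Big(\frac{1-\mathrm{ser}(\varphi)}{1+\mathrm{ser}(\varphi)}\Big)^2\Big\},$$

*even if only lock-step schedules are allowed.*

The proof is in Appendix B. It does not assume that $\varphi$ is continuous, symmetric or scale invariant. Taking $\delta=(1-c)/(1+c)$ in Theorem 5.6 gives the matching rule.

**Corollary 5.8.** *For $c\in[1/3,1/2]$, the maximum of $\mathrm{async}(\varphi)$ over rules with $\mathrm{ser}(\varphi)\ge c$ is $\big(\frac{1-c}{1+c}\big)^2$.*

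## 6 Related Work

**Same algorithm.** To our knowledge, (1) and its specializations in [2] were the only published guarantees for hogwild double greedy. The concurrency control algorithm of that paper retains the ratio $1/2$ by making threads wait.

**Same problem, other methods.** A ratio of $1/2-\epsilon$ is achievable in $\tilde O(1/\epsilon)$ synchronized query rounds [5, 6], and recently in a constant expected number of rounds [7]. Graur et al. [8] prove a ratio of $\sqrt2-1$ for one round, and report that the optimal one-round ratio is about $0.49$. These ratios exceed our asynchronous guarantees, but the algorithms choose their own query sets, whereas in Algorithm 1 the scheduler determines the views.

**Related techniques.** The effect of missing decisions on greedy algorithms for *monotone* objectives is studied in [9, 10]. Their bounds involve cliques of agents that see one another, and a thread plays the role of such a clique in Lemma A.2. Choosing the order in which asynchronous updates are analyzed is familiar from stochastic optimization [11, 12]. Corollary 5.8 has the form of a consistency–robustness trade-off, as in algorithms with predictions [13].

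**Random sets.** For independent decisions, the bound $\delta^2F^*$ follows from the sampling lemmas of Feige, Mirrokni and Vondrák [3]. Theorem 5.5 allows adaptive orders and probabilities at no loss. Other relaxations of independence behave differently: pairwise independence does not guarantee any constant fraction of the optimum [14].

## 7 Discussions

**Conclusion.** The worst-case ratio of hogwild double greedy is $\Theta(P^{-3/2})$, however long the delays are. Clipping removes the dependence on $P$ and preserves the additive guarantee.

**Scope.** Theorem 5.7 concerns rules that make final decisions from two marginals and independent coins. An implementation that may discard its output can compare it with a uniformly random set, and so guarantee $1/4$ [3]. Our results are worst-case statements, and we report no experiments.

**Future work.** For general schedules, we have placed the leading constant only between $1/38$ and $8$. It would also be useful to determine the trade-off for rules with memory or shared randomness.

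## References

[1] N. Buchbinder, M. Feldman, J. Naor, and R. Schwartz. A tight linear time (1/2)-approximation for unconstrained submodular maximization. In *FOCS*, 2012.

[2] X. Pan, S. Jegelka, J. Gonzalez, J. Bradley, and M. I. Jordan. Parallel double greedy submodular maximization. In *NIPS*, 2014. The hogwild algorithm is called CF-2g in the published version.

[3] U. Feige, V. Mirrokni, and J. Vondrák. Maximizing non-monotone submodular functions. *SIAM Journal on Computing*, 40(4), 2011.

[4] M. Santha and U. Vazirani. Generating quasi-random sequences from semi-random sources. *Journal of Computer and System Sciences*, 33(1), 1986.

[5] L. Chen, M. Feldman, and A. Karbasi. Unconstrained submodular maximization with constant adaptive complexity. In *STOC*, 2019.

[6] A. Ene, H. L. Nguyen, and A. Vladu. A parallel double greedy algorithm for submodular maximization. arXiv:1812.01591.

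[7] A. Ene and H. L. Nguyen. Unconstrained submodular maximization in a constant expected number of query rounds. arXiv:2612.46924.

[8] A. Graur, A. Gupta, M. R. Pittu, and O. Svensson. Non-adaptive submodular function maximization. arXiv:2612.43047.

[9] B. Gharesifard and S. L. Smith. Distributed submodular maximization with limited information. arXiv:1706.04082.

[10] D. Grimsman, M. S. Ali, J. P. Hespanha, and J. R. Marden. The impact of information in distributed submodular maximization. arXiv:1807.10639.

[11] H. Mania, X. Pan, D. Papailiopoulos, B. Recht, K. Ramchandran, and M. I. Jordan. Perturbed iterate analysis for asynchronous stochastic optimization. arXiv:1507.06970.

[12] R. Leblond, F. Pedregosa, and S. Lacoste-Julien. Improved asynchronous parallel optimization analysis for stochastic incremental methods. arXiv:1801.03749.

[13] T. Lykouris and S. Vassilvitskii. Competitive caching with machine learned advice. In *ICML*, 2018.

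[14] C. Chekuri, R. Ueltzen, and J. Vondrák. Universal set families for maximization of nonnegative submodular and XOS functions. arXiv:2609.19528.

## A Proof of the bound for general schedules

Let $D=\sum_iE[s_i]$. We will show that $D=O(P^2K)$ by comparing the run with a slightly perturbed one.

Write $C(\delta)$ for a subset that contains each element of $C$ independently with probability $\delta$, and let $f(\delta)=E[F(V(\delta))]$. We use the following sampling lemma from [3]: every submodular $G$ satisfies

$$E[G(C(\delta))]\ge(1-\delta)G(\emptyset)+\delta G(C). \tag{2}$$

**Lemma A.1.** *Let $0<\delta\le1/2$. A coin process with all $p_i\in[\delta,1-\delta]$ satisfies*

$$E[F(X)]\ge\frac{\delta}{1-\delta}\max\{f(\delta),f(1-\delta)\}.$$

*Proof.* Let $U^i=B^i\setminus A^i$. Taking expectations only over a fresh sample $U^i(\delta)$, define

$$\Phi_i=E[F(A^i\cup U^i(\delta))],\qquad \partial_i=E[F(e_i\mid A^{i-1}\cup U^i(\delta))].$$

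The value $\partial_i$ is determined before the $i$th coin is drawn, and $\Phi_i-\Phi_{i-1}=(\mathbf 1[e_i\in X]-\delta)\partial_i$. Since $\Phi_0=f(\delta)$ and $\Phi_n=F(X)$,

$$f(\delta)=K-\sum_iE[(p_i-\delta)\partial_i]\le K+(1-2\delta)\sum_iE[\partial_i^-]. \tag{3}$$

Let $J=\{e_i\notin X:\partial_i<0\}$. Non-negativity and submodularity give

$$0\le F(X\cup J)\le F(X)+\sum_{e\in J}F(e\mid X).$$

Condition on the first $i$ coins, which determine whether $e_i\in J$. The remaining coins are independent and uniform, and $X\supseteq A^{i-1}\cup\{e\in U^i:u_e<\delta\}$. The conditional expectation of $F(e_i\mid X)$ is therefore at most $\partial_i$. It follows that

$$K\ge\sum_iE[q_i\partial_i^-]\ge\delta\sum_iE[\partial_i^-].$$

Substituting into (3) gives $f(\delta)\le K(1-\delta)/\delta$. For $f(1-\delta)$, apply the same argument to the submodular function $S\mapsto F(V\setminus S)$ and the output $V\setminus X$. □

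**Lemma A.2.** *For hogwild under a general schedule on $P$ threads, and any $\delta\in(0,1)$,*

$$f(\delta)+f(1-\delta)\ge\delta(1-\delta)^PD.$$

*Proof.* Fix a partition $C_0,C_1,\dots,C_P$ of $V$, with empty blocks allowed. Apply (2) to one block at a time. This shows that $f(\delta)$ is at least the expected value obtained by including each whole block independently with probability $\delta$. Keeping only the outcomes in which a single block $C_j$ with $j\ge1$ is included, we get

$$f(\delta)\ge\delta(1-\delta)^P\sum_{j=1}^PF(C_j).$$

This holds for every partition. So in each run we may let $C_j$ be the set accepted by thread $j$, and let $C_0$ be the set of rejected elements.

When thread $j$ processes $e_i$, its view $\hat A_i$ contains all earlier elements of $C_j$. Adding the elements of $C_j$ in order therefore gives $F(C_j)\ge\sum_{e_i\in C_j}\alpha_i$. Taking expectations,

$$f(\delta)\ge\delta(1-\delta)^P\sum_iE[p_i\alpha_i].$$

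The same argument for $S\mapsto F(V\setminus S)$ and the rejected elements gives $f(1-\delta)\ge\delta(1-\delta)^P\sum_iE[q_i\beta_i]$. Add the two inequalities. □

**Lemma A.3.** *For hogwild under a general schedule on $P$ threads, $D\le120P^2K$.*

*Proof.* Set $\delta=1/(2P+1)$. Along the hogwild run, let $p_i'$ be the point of $[\delta,1-\delta]$ closest to $p_i$, and put $X'=\{e_i:u_{e_i}<p_i'\}$. Both $e_i$ and $p_i'$ are functions of the earlier coins. Thus $X'$ is the output of a coin process, and Lemmas A.1 and A.2 give

$$E[F(X')]\ge\frac{\delta^2}{1-\delta}\cdot\frac{(1-\delta)^P}{2}\,D. \tag{4}$$

On the other hand, Lemma 4.1 with $T=X'$ gives

$$E[F(X')]\le K+\sum_iE\big[(\delta-p_i)^+a_i+(\delta-q_i)^+b_i\big].$$

Recall that $a_i\le p_id_i$ and $b_i\le q_id_i$. Since $(\delta-p)+(1-\delta)p=\delta q$, the AM–GM inequality gives $(\delta-p)^+p\le\delta^2q^2/(4(1-\delta))$. The same holds with $p$ and $q$ exchanged. Hence

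$$E[F(X')]\le K+\frac{\delta^2}{4(1-\delta)}D. \tag{5}$$

Our choice of $\delta$ has $(1-\delta)^P\ge e^{-1/2}>3/5$ and $\delta^2/(1-\delta)\ge1/(6P^2)$. Comparing (4) and (5),

$$K\ge\frac1{6P^2}\Big(\frac3{10}-\frac14\Big)D=\frac{D}{120P^2}.\qquad\square$$

*Proof of Theorem 5.3.* Let $t=\sqrt P$. The parameters $\lambda=2t$, $\nu=1/(8t)$ and $\mu=\lambda(1+\lambda)^2$ satisfy the hypotheses of Lemma 5.1. Lemmas 4.2 and A.3 then give

$$F^*\le\big(1+4t+2t(1+2t)^2+15t^3\big)K\le38t^3K.\qquad\square$$

## B Proof of the optimality of clipping

Fix a rule $\varphi$, and let

$$\delta_0=\inf_{\alpha,\beta>0}\varphi(\alpha,\beta),\qquad \delta_1=\inf_{\alpha,\beta>0}\big(1-\varphi(\alpha,\beta)\big).$$

Then $\delta_0+\delta_1\le1$. We show that small values hurt the asynchronous ratio and large values hurt the serial ratio.

**Lemma B.1.** *$\mathrm{async}(\varphi)\le\delta_0\delta_1$, even for lock-step schedules.*

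*Proof.* Take any two pairs $(\alpha,\beta)$ and $(\alpha',\beta')$ of positive numbers, and let $\eta=\min(\alpha,\beta')$. Let $V$ consist of blocks $O$ and $W$ of size $N\ge2$, with respective fractions $x$ and $y$ in $S$. The function

$$F(S)=\eta Nx(1-y)+(\alpha-\eta)\mathbf 1[x>0]+\beta\,\mathbf 1[x<1]+\alpha'\,\mathbf 1[y>0]+(\beta'-\eta)\mathbf 1[y<1]$$

is a sum of non-negative submodular functions, and $F^*\ge\eta N$.

Process all elements in one round on $2N$ threads. Elements of $O$ read $(\alpha,\beta)$, and elements of $W$ read $(\alpha',\beta')$. Therefore

$$\frac{K}{F^*}\le\varphi(\alpha,\beta)\big(1-\varphi(\alpha',\beta')\big)+\frac{\alpha+\beta+\alpha'+\beta'}{\eta N}.$$

Let $N\to\infty$, and then take the infimum over the two pairs. □

**Lemma B.2.** *If $\delta_0,\delta_1>0$, then*

$$\mathrm{ser}(\varphi)\le\Big(\frac1{1-\delta_0}+\frac1{1-\delta_1}-1\Big)^{-1}.$$

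*Proof.* Fix $0<\epsilon<\min(\delta_0,\delta_1)$. Take layers $V_1,\dots,V_{2k+1}$ of size $N$, processed in that order.

- For odd $j$, let $z_j$ be the fraction of $V_j$ in $S$, and let $m_j=1-\delta_1+\epsilon$.
- For even $j$, let $z_j$ be the fraction of $V_j$ outside $S$, and let $m_j=1-\delta_0+\epsilon$.

In both cases $0<m_j<1$. Define $F=\sum_{j=1}^{2k}F_j$, where

$$F_j=\Big(\frac2{m_j}-1\Big)z_jz_{j+1}+(1-z_j)(1-z_{j+1})=1-z_j-z_{j+1}+\frac{2z_jz_{j+1}}{m_j}.$$

The first expression shows that $F$ is a directed cut function with non-negative weights. Setting every $z_j=1$ gives

$$F^*\ge2k\Big(\frac1{m_1}+\frac1{m_2}-1\Big).$$

For $j\le2k$, the function $F$ is affine in $z_j$, with slope

$$\Big(\frac{2z_{j-1}}{m_{j-1}}-1\Big)+\Big(\frac{2z_{j+1}}{m_j}-1\Big),$$

where the first bracket is omitted if $j=1$. Suppose that $j=1$, or that layer $j-1$ ended with $z_{j-1}<m_{j-1}$. The first bracket, if present, then lies in $[-1,1)$. So the slope is positive at $z_{j+1}=1$ and negative at $z_{j+1}=0$.

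While layer $j$ is processed, $A$ contains none of $V_{j+1}$ and $B$ contains all of it. For odd $j$, this means that $z_{j+1}=1$ at $A$ and $z_{j+1}=0$ at $B$, and adding an element increases $z_j$. For even $j$, the two values are exchanged, and adding an element decreases $z_j$. In either case, all elements of layer $j$ read the same pair of strictly positive marginals.

Conditioned on the earlier layers, their decisions are therefore independent, and $z_j$ has mean at most $m_j-\epsilon$. By Hoeffding's inequality and a union bound, the output satisfies $z_j<m_j$ for all $j\le2k$, except with probability at most $2ke^{-2\epsilon^2N}$.

On this event $F_j\le1-z_j+z_{j+1}$ for every $j\le 2k$, and the sum telescopes to give $F(X)\le2k+1$. Thus

$$\mathrm{ser}(\varphi)\le\frac{2k+1}{2k\,(1/m_1+1/m_2-1)}+2ke^{-2\epsilon^2N}.$$

Let $N\to\infty$, then $k\to\infty$, and finally $\epsilon\to0$. □

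*Proof of Theorem 5.7.* Let $\sigma=\sqrt{\delta_0\delta_1}\le(\delta_0+\delta_1)/2\le1/2$. Lemma B.1 gives $\mathrm{async}(\varphi)\le\sigma^2\le1/4$, and we are done if $\sigma=0$.

Otherwise Lemma B.2 applies. Since $1/(1-x)$ is increasing and convex on $[0,1)$,

$$\mathrm{ser}(\varphi)\le\Big(\frac2{1-\sigma}-1\Big)^{-1}=\frac{1-\sigma}{1+\sigma}.$$

Equivalently, $\sigma\le(1-\mathrm{ser}(\varphi))/(1+\mathrm{ser}(\varphi))$. Squaring completes the proof. □
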